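# Regression Trees and Inverse Problems: A Logarithmic Law for Fitted Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression trees are a standard way of representing a gradient that lives in a function space. The ML-SGD algorithm of Fonseca and Saporito uses them for Statistical Inverse Problems, replacing each stochastic gradient by its least-squares fit. We determine what this replacement costs in their test model, Functional Linear Regression with Brownian covariates. For a smooth target, the excess risk after $n$ samples is $(C+o(1))(\log n)^{-10}$. We identify $C$. It depends neither on the number of leaves nor on the noise level, and it is positive unless the target has zero slope at both endpoints. The cause is that the fitted trees almost never split near the boundary. Logarithmic lower bounds persist for greedy trees, mini-batches and other Gaussian designs. Carrying the fitting residual to the next step restores the rate $n^{-1/2}$, even with two leaves.

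## 1 Introduction

In a Statistical Inverse Problem (SIP), one estimates a function $f$ from randomly sampled observations of
$$y=A[f]+\text{noise},$$
where $A$ is a known operator. Fonseca and Saporito (2022) gave two algorithms for linear SIPs. The first, SGD-SIP, is an averaged stochastic gradient descent, for which they state an excess risk bound of order $n^{-1/2}$. The second, ML-SGD, fits a base learner to each stochastic gradient and steps along the fit. They note that their bound carries over when the base learner is unbiased.

The regression trees in their experiments are biased. This could seem harmless, because sums of trees approximate every square-integrable function. We ask: *how fast does ML-SGD learn when its base learners are trees?*

The rest of this section states our contribution and places it in the literature. Section 2 sets up the problem and Section 3 gives motivating examples. Section 4 contains the results and a corrected algorithm, and Section 5 applies them to the examples. The longer proofs are in the appendices.

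### 1.1 Contribution

For Brownian covariates, we find the excess risk of tree-based ML-SGD for every square-integrable target (Theorem 4.5). Up to a polynomially small remainder, it is the error of the best approximation that is constant on two boundary intervals of width about $(\log n)^{-2}$. We identify the width with its leading constant. To our knowledge, these are the first rates for ML-SGD with an adaptive, biased base learner.

The main step is a sharp large deviation estimate for the first knot of the best $k$-piece approximation of a Brownian path (Proposition 4.3). We also show that tuning cannot remove the obstruction (Theorem 4.7), while a one-line change to the algorithm does (Theorem 4.8).

### 1.2 Literature Review

Standard guarantees for inexact gradients require the fit to retain a fixed fraction of the gradient. This is the edge condition in boosting (Grubb and Bagnell, 2011) and the contraction condition in gradient compression (Stich et al., 2018; Karimireddy et al., 2019; Beznosikov et al., 2023). Csillag et al. (2026) enforce such a condition in function spaces by refining the representation as the algorithm runs. Trees of a fixed size satisfy no such condition on $L^2[0,1]$. ML-SGD is also related to the Kaczmarz method with a mismatched adjoint, which Lorenz et al. (2018) analyze in finite dimension under a positivity condition.

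Trees fitted to white noise favor splits near the boundary (Breiman et al., 1984; Cattaneo et al., 2022). For a random walk the opposite happens, and the least-squares break tends to fall in the middle of the sample. This is the *spurious break* of Nunes et al. (1995) and Bai (1998), the closest precedent for Proposition 4.3. We obtain the exact logarithmic tail, for any number of breaks. Creutzig et al. (2007) study free-knot approximation of Brownian motion as the number of knots grows.

Our proofs use the small ball theorem of Khoshnevisan and Shi (1998) and the Gaussian correlation inequality of Royen (2014). We handle weighted small balls by localization, as in Lifshits and Linde (2005).

## 2 Problem Formulation

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2[0,1]$. We observe independent copies $(X_i,Y_i)$ of
$$Y=A[f^\circ](X)+\nu,\qquad A[f](x)=\langle x,f\rangle .$$
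Under the squared loss, the excess risk of $f$ is
$$\mathcal E(f)=\tfrac12\,\mathbb E\langle X,f-f^\circ\rangle^2 .$$

A tree with $k$ leaves is a step function with knots $0=\tau_0\le\tau_1\le\dots\le\tau_k=1$. Let $\mathsf Tx$ be the tree closest to $x$ in $L^2$, with ties broken lexicographically in the knots. Then $\mathsf Tx=\Pi_xx$, where $\Pi_x$ is the projection that averages over the selected leaves. Also $\mathsf T(cx)=c\,\mathsf Tx$ for every scalar $c$.

ML-SGD starts from $\hat g_0=0$ and computes
$$u_i=X_i\big(\langle X_i,\hat g_{i-1}\rangle-Y_i\big),\qquad \hat g_i=\hat g_{i-1}-\alpha_i\mathsf Tu_i,\qquad \hat f_n=\frac1n\sum_{i=1}^n\hat g_i .$$
SGD-SIP is the same recursion without $\mathsf T$. The original algorithm fits on a grid. We fit on the whole interval, so none of the error below comes from discretization.

## 3 Examples: motivation

Fonseca and Saporito simulate Brownian covariates with two targets.

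**Sine wave.** The target $f^\circ(t)=\sin(4\pi t)$ is smooth and has nonzero slope at both endpoints.

**Square wave.** The target alternates between $1$ and $-1$ on the four quarters of $[0,1]$. It is discontinuous, but constant near both endpoints.

A heuristic explains why the endpoints matter. Suppose a tree splits at $\varepsilon$ and gains $\delta^2$ in squared error. The path must move by about $\delta/\sqrt\varepsilon$ in time $\varepsilon$, which costs $\delta^2/\varepsilon^2$ in log-probability. No other split may gain more, so the integrated path must stay in a tube of width $\delta$, which costs $\delta^{-2/3}$. The smallest total cost has order $\varepsilon^{-1/2}$. Hence none of $n$ trees should split within about $(\log n)^{-2}$ of the boundary.

## 4 Theoretical Results and Algorithms

**Assumption 4.1.**

1. $X$ is a standard Brownian motion on $[0,1]$, and $f^\circ\in L^2[0,1]$.
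2. $\mathbb E[\nu\mid X]=0$ and $\mathbb E[\nu^2\mid X]\le\sigma^2$.
3. The number of leaves $k\ge2$ is fixed.
4. $\alpha_i=\eta\, i^{-a}$, with $0<\eta\le1$ and $1/2\le a<1$.

The second item allows noiseless data. The fourth includes the schedule $\eta/\sqrt i$ suggested by Fonseca and Saporito. The assumption is in force unless stated otherwise, and positive constants $c,C$ may change from line to line.

Put $U\phi(t)=\int_0^t\phi$ and $\xi(\phi)=\int_0^1\phi\,dX$. Then
$$U^*f(t)=\int_t^1f,\qquad \langle X,f\rangle=\xi(U^*f),\qquad \mathcal E(f)=\tfrac12\|U^*(f-f^\circ)\|^2 .$$
For $\varepsilon<1/2$, let $V_\varepsilon$ be the space of functions that are constant on $[0,\varepsilon]$ and on $[1-\varepsilon,1]$. With $F=U^*f^\circ$, the least excess risk over $V_\varepsilon$ is
$$\omega(\varepsilon):=\inf_{g\in V_\varepsilon}\mathcal E(g)=\frac12\min_{p,q}\int_0^\varepsilon(F(t)-p-qt)^2dt+\frac12\min_q\int_0^\varepsilon(F(1-t)-qt)^2dt. \tag{1}$$

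Khoshnevisan and Shi (1998) proved that there is $\kappa\in(0,\infty)$ such that
$$\lim_{y\downarrow0}y^{2/3}\log\mathbb P(\|UX\|_\infty\le y)=-\kappa. \tag{2}$$
Our constant is defined by
$$\beta=\int_0^1\frac{du}{(u(1-u))^{1/3}},\qquad c_*=\min_{y>0}\Big\{\frac{25}{64}y^2+\kappa\beta y^{-2/3}\Big\}=\sqrt{10}\,\Big(\frac{\kappa\beta}3\Big)^{3/4}. \tag{3}$$

### 4.1 Preliminaries

For a function $x$ and an interval $I=[p,q]$, let $B_I$ be $Ux$ minus its chord over $I$, and let
$$w_I(u)=\sqrt{(u-p)(q-u)/(q-p)}\le\sqrt{u(1-u)}.$$
Splitting the leaf $I$ at $u$ lowers the squared error by $B_I(u)^2/w_I(u)^2$. Let $m_j(\tau;x)$ be the average of the means of $x$ on $[\tau_{j-1},\tau_j]$ and on $[\tau_j,\tau_{j+1}]$.

**Lemma 4.2.** *Let $x$ be continuous and nonconstant, with optimal knots $\tau$. Then the knots are distinct, and:*

1. *$x(\tau_j)=m_j(\tau;x)$ for $1\le j<k$.*
2. *If deleting $\tau_1$ raises the squared error by $\delta^2$, then $|B_I|\le\delta w_I$ on each of $I=[0,\tau_2],[\tau_2,\tau_3],\dots,[\tau_{k-1},1]$. For the first interval, equality holds at $\tau_1$.*

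*Proof.* Some leaf can always be split with a strict gain. Hence no knot is redundant, and adjacent leaf means differ. Differentiating the error in $\tau_j$, with the leaf values fixed, gives the first claim. For the second, delete $\tau_1$ and insert a knot in $I$. This cannot lower the error. ∎

**Proposition 4.3.**

*(a) We have*
$$\limsup_{\varepsilon\downarrow0}\sqrt\varepsilon\,\log\mathbb P(\text{some optimal tree for }X\text{ has }\tau_1\le\varepsilon)\le-c_*.$$

*(b) For each $\theta>0$ there is $C$ such that, for all $t,h\in(0,1/2]$,*
$$\mathbb P(\text{every optimal tree for }X\text{ has an interior knot within }h\text{ of }t)\ge h^Ce^{-(c_*+\theta)/\sqrt t}.$$

The proofs are in Appendices B and C. Together, the two parts give $\log\mathbb P(\tau_1\le\varepsilon)\sim-c_*/\sqrt\varepsilon$ for every $k$. Both statements also hold at the right endpoint, because $X(1-t)-X(1)$ is a Brownian motion and adding a constant does not change the knots.

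### 4.2 Mean of the Fitted Gradient

Write $Z_i=\mathsf TX_i$, $\xi_i(\phi)=\int\phi\,dX_i$ and $e_i=U^*(\hat g_i-f^\circ)$. By homogeneity of $\mathsf T$,
$$e_i=e_{i-1}-\alpha_iU^*Z_i\,\big(\xi_i(e_{i-1})-\nu_i\big). \tag{4}$$
The mean of this recursion is governed by the operator $M\phi=\mathbb E[\xi(\phi)\,U^*\mathsf TX]$. The next lemma combines two classical tools: the convex potential of a nearest-point map (Asplund, 1969) and Gaussian integration by parts.

**Lemma 4.4.** *The operator $M$ is self-adjoint, $0\preceq M\preceq I$, and its eigenvalues satisfy $\lambda_j\le Cj^{-3/2}$. Moreover,*
$$\langle\phi,M\phi\rangle\ge\mathbb E\|\Pi_XU\phi\|^2\quad\text{for all }\phi. \tag{5}$$

*Proof.* Let $\Psi(x)=\frac12\|\mathsf Tx\|^2$. Optimal knots maximize the norm of the projection, so
$$\Psi(x+v)\ge\Psi(x)+\langle\mathsf Tx,v\rangle+\tfrac12\|\Pi_xv\|^2. \tag{6}$$
By the Cameron–Martin formula,
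$$G(\phi):=\mathbb E\Psi(X+U\phi)=\mathbb E\big[\Psi(X)e^{\xi(\phi)-\|\phi\|^2/2}\big],$$
so $G$ is smooth on finite-dimensional subspaces. Inequality (6) identifies its derivative:
$$DG(\phi)[\chi]=\mathbb E\langle\mathsf T(X+U\phi),U\chi\rangle=\mathbb E\big[\langle\mathsf TX,U\chi\rangle e^{\xi(\phi)-\|\phi\|^2/2}\big].$$
Differentiating again gives $D^2G(0)[\phi,\chi]=\langle M\phi,\chi\rangle$, so $M$ is symmetric. To obtain (5), add the expectations of (6) for $v=\pm sU\phi$, divide by $s^2$ and let $s\to0$.

Finally, $M=U^*N$ with $N\phi=\mathbb E[\xi(\phi)\mathsf TX]$. Bessel's inequality gives $\|N\|_{\rm HS}^2\le\mathbb E\|X\|^2\le1$. The $j$th singular values of $N$ and $U$ are thus at most $j^{-1/2}$ and $j^{-1}$. Hence $\lambda_{2j-1}\le j^{-3/2}$. ∎

### 4.3 Proposed Algorithm

ML-SGD discards the part of each gradient that the tree misses. The following variant keeps it. The device is that of residual boosting (Grubb and Bagnell, 2011) and error feedback (Stich et al., 2018; Karimireddy et al., 2019). What we add is a guarantee without their edge or contraction conditions.

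> **Algorithm 1: Residual ML-SGD**
>
> **input:** sample $\{X_i,Y_i\}_{i=1}^n$, step size $\alpha$
>
> 1. Set $\hat g_0=r_0=0$.
> 2. For $1\le i\le n$, compute
>    - $v_i=r_{i-1}+\alpha X_i(\langle X_i,\hat g_{i-1}\rangle-Y_i)$,
>    - $h_i=\mathsf Tv_i$,
>    - $\hat g_i=\hat g_{i-1}-h_i$ and $r_i=v_i-h_i$.
>
> **output:** $\hat f_n^{\rm res}=\frac1n\sum_{i=1}^n\hat g_i$

The output is still a sum of $n$ trees. One residual function must be stored during training.

### 4.4 Main Results

Define
$$\varepsilon_n=\Big(\frac{c_*}{(1-a)\log n}\Big)^2 .$$

**Theorem 4.5.** *For every $\theta\in(0,1)$ there are $c,C,n_0$, depending only on $\theta,k,\eta,a$, such that ML-SGD satisfies, for $n\ge n_0$,*
$$\omega\big((1-\theta)\varepsilon_n\big)-R_n\;\le\;\mathbb E\,\mathcal E(\hat f_n)\;\le\;\omega\big((1+\theta)\varepsilon_n\big)+R_n,$$
*where $R_n=Cn^{-c}(\|f^\circ\|^2+\sigma^2)$.*

The proof is in Appendix D.

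**Corollary 4.6.** *If $f^\circ$ is differentiable at $0$ and at $1$, then*
$$\lim_{n\to\infty}(\log n)^{10}\,\mathbb E\,\mathcal E(\hat f_n)=\Big(\frac{c_*}{1-a}\Big)^{10}\Big(\frac{(f^\circ)'(0)^2}{1440}+\frac{(f^\circ)'(1)^2}{640}\Big).$$
*Over the unit ball, $\sup_{\|f^\circ\|\le1}\mathbb E\,\mathcal E(\hat f_n)\asymp(\log n)^{-4}$.*

*Proof.* Expand $F$ to second order in (1). In $L^2[0,1]$, the squared distance from $t^2$ to the affine functions is $1/180$, and to the multiples of $t$ it is $1/80$. Therefore $\omega(\varepsilon)/\varepsilon^5$ tends to the last bracket. Apply Theorem 4.5 and let $\theta\downarrow0$. For the second claim, scaling in (1) shows that $\sup_{\|f^\circ\|\le1}\omega(\varepsilon)$ is a positive multiple of $\varepsilon^2$. ∎

For any loss with scalar predictions, a stochastic gradient is a multiple of one curve $X_i$. A mini-batch gradient is a linear combination of the curves in the batch. The next result therefore covers any such loss, any step sizes, any averaging and any number of passes. A *greedy* tree is grown by making, $k-1$ times, the best available split among all current leaves.

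**Theorem 4.7.**

*(a) Let $\theta\in(0,1)$. With probability tending to one, every $g$ in the span of $\mathsf TX_1,\dots,\mathsf TX_n$ satisfies $\mathcal E(g)\ge\omega\big((1-\theta)c_*^2/\log^2n\big)$.*

*(b) Let $X$ instead be any centered continuous Gaussian process such that, for some $H\in(0,1]$ and some integer $p\ge1$,*
$$\mathbb E(X(s)-X(t))^2\le C|s-t|^{2H},\qquad \langle\phi,f\rangle^2\le C\|\phi^{(p)}\|^2\,\mathbb E\langle X,f\rangle^2 \tag{7}$$
*for all $s,t$, all $\phi\in C_c^\infty(0,1)$ and all $f\in L^2$. Suppose $f^\circ$ has a nonzero derivative at an endpoint, and let $n\ge2$ and $1\le b\le n$. Consider all exact or greedy $k$-leaf trees fitted to linear combinations of at most $b$ of the curves $X_1,\dots,X_n$. With probability at least $1-1/n$, every $g$ in their span satisfies*
$$\mathcal E(g)\ge c\,(b\log n)^{-(2p+2)(2p+3)/(2H+1)},$$
*where $c>0$ does not depend on $b$ or $n$.*

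The second condition in (7) says that the Cameron–Martin space contains the Sobolev space $H_0^p$. Fractional Brownian motions and Matérn processes satisfy (7). For Brownian motion and the Ornstein–Uhlenbeck process, $H=1/2$ and $p=1$, so the exponent is again $10$.

**Theorem 4.8.** *Suppose items 1–3 of Assumption 4.1 hold. There are absolute constants $\alpha_0,C>0$ such that, for $\alpha\le\alpha_0$, Algorithm 1 with exact or greedy trees satisfies*
$$\mathbb E\,\mathcal E(\hat f_n^{\rm res})\le C\Big(\frac{\|f^\circ\|^2}{n\alpha}+\alpha\sigma^2\Big),$$
$$\mathbb E\|U^*(\hat f^{\rm res}_n-\hat f_n^{\rm SGD})\|^2\le C\alpha^2\Big(\frac{\|f^\circ\|^2}{n\alpha}+\sigma^2\Big).$$
*Here $\hat f_n^{\rm SGD}$ is SGD-SIP run on the same data with constant step $\alpha$.*

For $\alpha\asymp n^{-1/2}$, the excess risk is $O(n^{-1/2})$, and the predictions differ from those of SGD-SIP by $O(1/n)$ in mean square. Theorems 4.7 and 4.8 are proved in Appendices E and F.

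## 5 Functional Linear Regression: the two targets

Take $\alpha_i=\eta/\sqrt i$. For the sine wave, Corollary 4.6 gives
$$\mathbb E\,\mathcal E(\hat f_n)\sim\frac{13\pi^2}{360}\Big(\frac{2c_*}{\log n}\Big)^{10},$$
for stumps and for trees with thirty leaves alike. By Theorem 4.7(a), no tuning improves this asymptotically by more than a factor $2^{10}$.

For the square wave, $\omega(\varepsilon)=0$ when $\varepsilon\le1/4$. Theorem 4.5 then gives $\mathbb E\,\mathcal E(\hat f_n)=O(n^{-c})$. Thus ML-SGD learns the discontinuous target at a polynomial rate and the analytic one at a logarithmic rate.

These limits are not uniform in $k$. They do not conflict with the good fits that Fonseca and Saporito report for thirty leaves on a grid of one hundred points. We make no numerical claim about that regime.

## 6 Conclusion

Fitting a tree to each stochastic gradient can turn a polynomial rate into a logarithmic one, although the trees span a dense set. With Brownian covariates, the logarithmic error comes from two boundary intervals whose width we determined to first order. Keeping the fitting residual removes it. Our upper bound for ML-SGD concerns exact least-squares trees, as in the definition of the algorithm. For greedy ML-SGD with more than two leaves we have proved only the lower bound.

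## A Gaussian Tools

Auxiliary notation is local to each appendix. The *cost* of an event is minus its log-probability. We use the following facts, where $K,K'$ are closed symmetric convex subsets of $C[0,1]$.

**(G1)** $\mathbb P(X\in K\cap K')\ge\mathbb P(X\in K)\,\mathbb P(X\in K')$. This is Royen's inequality, extended to paths by finite-dimensional approximation.

**(G2)** If $\mu(0)=0$ and $\mu'\in L^2$, then $\mathbb P(X-\mu\in K)\ge e^{-\|\mu'\|^2/2}\,\mathbb P(X\in K)$. This follows from the Cameron–Martin formula and Jensen's inequality.

**(G3)** If $G$ is the supremum of the absolute value of a bounded centered Gaussian process with variances at most one, then $\limsup_{y\to\infty}y^{-2}\log\mathbb P(G\ge y)\le-1/2$. This follows from Borell's inequality.

**(G4)** The event $\{\|UX\|_\infty\le y\}$ costs at most $Cy^{-2/3}$ for every $y>0$. Also, (2) remains true when $\|UX\|_\infty$ is replaced by the uniform distance from $UX$ to the affine functions.

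The first part of (G4) follows from (2), and from (G3) for large $y$. For the second we use a net, as Creutzig et al. do. Suppose the distance is at most $y\le1$. Outside the event $|UX(1)|>1/y$, which has probability at most $2e^{-c/y^2}$, the approximating affine function has coefficients bounded by $3/y$. Such functions have a $y^2$-net of size $O(y^{-6})$. By Anderson's inequality, each net point contributes at most $\mathbb P(\|UX\|_\infty\le y+y^2)$. Now apply (2). The reverse bound is immediate.

## B Proof of Proposition 4.3(a)

Suppose $\tau:=\tau_1\le\varepsilon$, and take $\delta$ from Lemma 4.2. We bound $\delta$ from above and below by independent random variables.

**Near the boundary.** Put $\Lambda=\tau_2$, $B=B_{[0,\Lambda]}$ and $w(u)=\sqrt{u(1-u/\Lambda)}$. After a change of sign, $B\le\delta w$ with equality at $\tau$. Hence $B'(\tau)=\delta w'(\tau)$.

Direct calculation gives $w-uw'=u/(2w)$ and $w''=-1/(4w^3)\le-q$, where $q(v)=v^{-3/2}/4$. Since $B'-X$ is constant, pathwise integration by parts yields
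$$-\int_0^\tau v\,dX(v)=B(\tau)-\tau B'(\tau)=\frac{\delta\sqrt\tau}{2\sqrt{1-\tau/\Lambda}}, \tag{8}$$
$$-\int_\tau^u(u-v)\,dX(v)\ge\delta\int_\tau^u(u-v)q(v)\,dv\qquad(\tau\le u\le\Lambda). \tag{9}$$

Fix an integer $K\ge1$ and let $\lambda=\min(\lfloor\Lambda/\tau\rfloor,K)$. Define $\psi_\lambda(v)=3v/2$ on $[0,1]$ and $\psi_\lambda(v)=(q(v)-q(\lambda))_+$ for $v>1$. By convexity, the second piece is a positive mixture of the functions $(u-v)_+$ with $u\le\lambda$. So (8) and (9) give
$$-\sqrt\tau\int\psi_\lambda(v/\tau)\,dX(v)\ge\delta m,\qquad m=\frac{3}{4\sqrt{1-\tau/\Lambda}}+\int_1^\lambda\psi_\lambda q .$$
Write $s_\lambda^2=\int_0^\infty\psi_\lambda^2$. Then
$$\frac{m^2}{s_\lambda^2}\ge2m-s_\lambda^2=\frac{3}{2\sqrt{1-\tau/\Lambda}}-\frac34+\int_1^\lambda\big(q^2-q(\lambda)^2\big)\ge\frac{25}{32}+\frac{3\tau}{4\Lambda}-\frac3{32\lambda^2}.$$
If $\lambda<K$, then $\tau/\Lambda\ge1/(2\lambda)$. In all cases the right side is therefore at least $e_K:=\frac{25}{32}-\frac3{32K^2}$. It follows that
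$$\sqrt{e_K}\,\delta\le G:=\max_{1\le\lambda\le K}\ \sup_{0<t\le\varepsilon}\frac{\sqrt t}{s_\lambda}\Big|\int\psi_\lambda(v/t)\,dX(v)\Big| .$$
The variable $G$ depends only on $X$ on $[0,K\varepsilon]$. It is finite because each $\psi_\lambda$ has bounded variation. By scaling, the law of $G/\varepsilon$ does not depend on $\varepsilon$, and (G3) applies to it.

**Away from the boundary.** Cut $[0,1]$ into $N>k$ equal cells. On cell $i$, let $w_i$ be the maximum of $\sqrt{u(1-u)}$, and let $w_i\Delta_i$ be the uniform distance from $UX$ to the affine functions. Each $\Delta_i$ depends only on the increments of $X$ in its cell.

Lemma 4.2 gives $\Delta_i\le\delta$ for all but at most $k-2$ cells. Hence $\Delta\le\delta$, where $\Delta$ is the $(k-1)$th largest of $\Delta_2,\dots,\Delta_N$. By independence, scaling, (G4) and a union bound over the omitted cells,
$$\limsup_{y\downarrow0}y^{2/3}\log\mathbb P(\Delta\le y)\le-\kappa\beta_N .$$
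Here $\beta_N$ is the sum $\sum_{i\ge2}w_i^{-2/3}/N$ with its $k-2$ largest terms removed. Each term is $O(N^{-2/3})$, so $\beta_N\to\beta$.

**Combining the bounds.** Our event implies $\sqrt{e_K}\,\Delta\le G$, and $\Delta$ and $G$ are independent once $K\varepsilon<1/N$. Split the range of $\Delta/\varepsilon^{3/4}$ into finitely many intervals. An interval $[y,y']$, with $y'=\infty$ allowed, contributes at most
$$\exp\Big(-\big(\tfrac12e_Ky^2+\kappa\beta_N(y')^{-2/3}-o(1)\big)\varepsilon^{-1/2}\Big).$$
Refine the intervals, let $K,N\to\infty$, and use (3). ∎

## C Proof of Proposition 4.3(b)

We construct a drift $\mu$ and a symmetric convex event for a Brownian motion $W$. On this event, every optimal tree for $x=\mu+W$ will have a knot within $h$ of $t$. Constants do not affect the knots, so (G2) applied to $\mu-\mu(0)$ then gives the bound. Steps 1–4 treat $t\le t_0$, and Step 5 treats the remaining $t$. We may assume that $\theta$ is small.

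### Step 1: the drift

**The profile.** Let $b_*(v)=(5v-v^3)/4$ on $[0,1]$ and $b_*(v)=\sqrt v$ for $v\ge1$. This function is $C^1$, satisfies $0\le b_*\le\sqrt v$, and has
$$\int(b_*'')^2=\frac34+\frac1{32}=\frac{25}{32}.$$
Take a smooth compactly supported $\chi:\mathbb R\to[0,1]$ that equals $1$ only at $0$, with $\chi''(0)<0$. Set
$$b(v)=b_*(v)\,\chi\Big(\frac{v-1}{K}\Big)\Big[1-l^{7/4}\Big(1-\chi\Big(\frac{v-1}l\Big)\Big)\Big].$$
As $K\to\infty$ and $l\to0$, we have $b''\to b_*''$ in $L^2$ and $b''(1\pm)\to-\infty$. So we can fix a compactly supported $b\ge0$, a radius $\zeta\in(0,1/2)$ and a margin $\theta'\in(0,\theta]$ such that:

- $b(0)=0$, $b(1)=1$, $b'(1)=1/2$ and $\int(b'')^2\le\frac{25}{32}+\theta$;
- $b''\le-2$ and $|b'-1|\le3/4$ when $|v-1|\le\zeta$;
- $b(v)\le(1-2\theta')\sqrt v$ when $|v-1|\ge\zeta$.

**Parameters.** We next choose, in this order, $s$ small, $\gamma\ll s$, $L\ge1/s$ large, $\Xi$ large and $t_0$ small. Constants written $C_k$ depend only on $k$.

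Let $\delta=y_*t^{3/4}$, where $y_*$ is the minimizer in (3). We may assume $h\le t^2$, because replacing $h$ by $ht^2$ adds only $O(\log(1/t))$ to the cost. Thus $\sqrt h\le t=o(\delta)$.

The target knots $\mathbf t$ are $0$, $t_1=t$, and $t_2<\dots<t_k=1$. For $k\ge3$, take $t_2=1-\gamma$ and space the later knots equally. Put $\Lambda=t_2$ and $w(u)=\sqrt{u(1-u/\Lambda)}$.

**Ramps.** For $J>0$ with $\rho:=(J/\Xi)^2\ge h$, define an odd function $c_J$ as follows.

- On $[0,\rho]$, it equals $\Xi v/\sqrt{v\vee h}$.
- On $[\rho,2\rho]$, it equals $J$ plus a symmetric tent of area $\int_0^\rho(J-c_J)$. The tent has height at most $2J$.
- Beyond $2\rho$, it equals $J$.

Then $c_J-J\operatorname{sign}$ integrates to zero on each half-line, and
$$\|c_J-J\operatorname{sign}\|_2\le\frac{4J^2}\Xi,\qquad \|c_J'\|_2^2\le C\Xi^2\log\frac1h,\qquad c_J(v)\ge\min(J,\Xi\sqrt v)\ \ (v\ge h). \tag{10}$$

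Let $J_1=3\sqrt t$, and let $J_j=L\sqrt\delta$ for $j\ge2$. Let $y(u)=-\delta t^{-1/2}b'(u/t)$, which is supported in $[0,\gamma]$ for small $t$. Let $p_0$ be the symmetric tent on $[1/3,2/3]$ with integral $-\delta\sqrt t$. The drift is
$$\mu=y+p_0+\sum_{j=1}^{k-1}c_{J_j}(\cdot-t_j).$$
The function $y+p_0$ has mean $-\delta/\sqrt t$ on the first target leaf and mean zero on the others. It equals $-\delta/(2\sqrt t)$ at $t$. Each ramp has the same leaf means as the corresponding step. Consequently,
$$\mu(t_j)=m_j(\mathbf t;\mu)\quad(1\le j<k). \tag{11}$$
By (10), we also have
$$\tfrac12\|\mu'\|^2\le\Big(\frac{25}{64}+O(\theta)\Big)\frac{\delta^2}{t^2}+C\log\frac1h. \tag{12}$$

### Step 2: the event and its cost

We impose three conditions on $W$.

- **(E1)** $|\int_v^uW|\le s\delta\sqrt{|u-v|}$ for $v\in\{0,t_2,\dots,t_k\}$ and $|u-v|\le2\gamma$.
- **(E2)** $|UW(u)|\le(1-\theta')\delta w(u)$ for $u\in[\gamma,\Lambda-\gamma]$.
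- **(E3)** $|W(u)|\le\sqrt{|u-t_j|\vee h}$ for all $u$ and $1\le j\le k$. Also, the mean of $W$ on each target leaf is at most $\sqrt h$ in absolute value.

By (G1), we may add the costs of symmetric convex events that imply these conditions.

For (E3), impose the bounds on the means and $|W(t_j)|\le\sqrt h/2$. For each $l=2^ih\le1$ with $i\ge0$, also impose $\sup_{|u-t_j|\le2l}|W(u)-W(t_j)|\le\sqrt l/2$. Each scale has bounded cost, so the total is at most $C\log(1/h)$.

For (E1), we already have $|W(v)|\le s\delta/2$. It suffices to add, for each $l=2\gamma\,2^{-i}$ with $i\ge0$,
$$\sup_{|u-v|\le l}\Big|\int_v^u(W-W(v))\Big|\le s\delta\sqrt l/4 .$$
By (G4) and scaling, these costs sum to at most $C_k(\gamma/s)^{2/3}\delta^{-2/3}\le\theta\delta^{-2/3}$.

For (E2), cut $[\gamma,\Lambda-\gamma]$ into a large fixed number of equal cells. At the left end $v$ of each cell, impose $|W(v)|,|UW(v)|\le\delta^2$, at cost $O(\log(1/\delta))$. On the cell, impose
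$$\Big|\int_v^u(W-W(v))\Big|\le(1-\theta')\delta\min_{\rm cell}w-2\delta^2 .$$
Since $\int_0^\Lambda w^{-2/3}=\Lambda^{2/3}\beta\le\beta$, equation (2) bounds the total cost by $(\kappa\beta+O(\theta))\delta^{-2/3}$.

Adding (12), the overall cost is at most $(c_*+O(\theta))t^{-1/2}+C\log(1/h)$. This is the required bound after renaming $\theta$.

### Step 3: locating the knots coarsely

Let $g=J_1+\sum_{2\le j<k}J_j\operatorname{sign}(\cdot-t_j)$. Write $x=g+q+p$, with $q=y+W$, and let $Q=Uq$. By (10),
$$\|p\|\le O(\delta\sqrt t)+O(t)+4kL^2\delta/\Xi\le s\delta .$$

Let $z$ be an optimal tree for $x$, and let $D=\|z-g\|$. Let $\Pi$ average over the cells cut out by the knots of $z$ and $g$ together. There are at most $2k$ cells.

Adding the best multiple of $1_{[0,t]}$ to $g$ gives a tree with $k$ leaves. By (E1), this lowers $\|x-g\|^2$ by at least $(1-2s)^2\delta^2$. Since $z$ does at least as well,
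$$(1-2s)^2\delta^2\le2\langle q+p,z-g\rangle-D^2\le2(\|\Pi q\|+s\delta)D-D^2. \tag{13}$$

Conditions (E1)–(E3) give $|UW|\le\delta$ and $|W|\le1$. For every interval $I$,
$$\frac1{|I|}\Big(\int_IW\Big)^2\le\Big|\int_IW\Big|\,\sup_I|W|. \tag{14}$$
Hence $\|\Pi W\|^2\le4k\delta$. Since $\|y\|=O(\delta)$, inequality (13) gives $D\le C_k\sqrt\delta$ for small $t$.

Let $r$ be the largest distance from one of $t_2,\dots,t_{k-1}$ to the knots of $z$, with $r=0$ if $k=2$. The jumps of $g$ force $D^2\ge2L^2\delta\min(r,\gamma/k)$. For $L$ large, we get
$$r\le s\gamma/k,\qquad \sqrt{\delta r}\le D/L. \tag{15}$$
Thus $k-2$ distinct knots of $z$ lie within $r$ of $t_2,\dots,t_{k-1}$. Call the remaining interior knot $u$.

We now bound $\|\Pi q\|^2=\sum_IN(I)^2$, where $N(I)=|\int_Iq|/\sqrt{|I|}$ and $I$ runs over the cells.

*Cells inside $[\Lambda-\gamma,1]$.* Here $q=W$, and each cell has an endpoint within $r$ of one of $t_2,\dots,t_k$. So (E1) gives $|\int_Iq|\le2s\delta\sqrt{r+|I|}$. If $|I|\ge r$, then $N(I)\le3s\delta$. If $|I|<r$, then (14) and (E3) give
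$$N(I)^2\le2s\delta(2r+h)\le\delta r+s^2\delta^2 .$$
In both cases $N(I)\le3s\delta+sD$, by (15) and $L\ge1/s$.

*The other cells.* For $v\ge\Lambda-\gamma$, we have $|Q(v)|\le\sqrt h+s\delta\sqrt{|v-\Lambda|}$. If $u\ge\Lambda-\gamma$, the only other cell is $[0,v]$ with such a $v$, and it has $N\le s\delta$. Put $G=0$ in this case.

If $u<\Lambda-\gamma$, put $G=|Q(u)|/w(u)$. The other cells are $[0,u]$ and $[u,v]$, with $v\in[\Lambda-r,\Lambda]$. By (15), $v-u\ge(1-s)(\Lambda-u)$. The two cells therefore contribute a norm of at most
$$|Q(u)|\sqrt{\frac1u+\frac1{v-u}}+\frac{|Q(v)|}{\sqrt{v-u}}\le(1+s)G+s\delta .$$

Substituting these bounds in (13), we obtain
$$(1-2s)^2\delta^2\le2\big((1+s)G+C_ks\delta\big)D-(1-C_ks)D^2. \tag{16}$$
Maximizing over $D$ shows that $G\ge(1-C_ks)\delta>(1-\theta')\delta$, by the choice of $s$.

Condition (E2) now excludes $u\ge\gamma$. For $u<\gamma$, condition (E1) gives $G\le(1+s)\big(b(u/t)/\sqrt{u/t}+s\big)\delta$. This excludes $|u/t-1|\ge\zeta$, and it shows that $G\le2\delta$. Then (16) gives $D\le C_k\delta$, and (15) gives $r\le\delta$. We conclude that
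$$|\tau_1-t|\le\zeta t,\qquad |\tau_j-t_j|\le\delta\quad(2\le j<k).$$

### Step 4: locating the knots within $h$

Let $r'=\max_j|\tau_j-t_j|$, attained at the index $j$, and suppose $r'>h$.

Move the knots from $\mathbf t$ to $\tau$. Since $|x|\le2$, the mean of $x$ on each leaf other than the first changes by at most $C'r'$, where $C'$ depends only on $k$ and $\gamma$.

For $v$ between $t$ and $\tau_1$, the value $x(v)$ differs from the mean of $x$ on $[0,t]$ by at most
$$\delta t^{-1/2}|b'(v/t)-1|+O(\sqrt t)\le\delta t^{-1/2}.$$
As $\tau_1\ge t/2$, the first leaf mean changes by at most $2\delta t^{-3/2}r'$. Lemma 4.2(1), equation (11) and (E3) then give
$$|\mu(\tau_j)-\mu(t_j)|\le2\sqrt{r'}+C'r'+1_{\{j=1\}}\delta t^{-3/2}r'. \tag{17}$$

On the other hand, (10) shows that the ramp at $t_j$ changes by at least $\min(J_j,\Xi\sqrt{r'})\ge3\sqrt{r'}$ between $t_j$ and $\tau_j$. If $j=1$, then $y$ changes in the same direction by at least $2\delta t^{-3/2}r'$, because $b''\le-2$. All other terms of $\mu$ are constant there. For small $t_0$ we have $C'r'<\sqrt{r'}$, which contradicts (17). Hence $r'\le h$.

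### Step 5: the case $t_0\le t\le1/2$

Space $t=t_1<\dots<t_k=1$ equally. With a new large $\Xi$, depending on $t_0$ and $k$, put
$$\mu=\sum_{j<k}c_1(\cdot-t_j),\qquad g=\sum_{j<k}\operatorname{sign}(\cdot-t_j).$$
We may assume $h\le\Xi^{-2}$. Impose (E3) and $\|W\|_\infty\le1/\Xi$. Including the shift, this costs at most $C\log(1/h)$.

Now $\|z-g\|\le2\|x-g\|\le C_k/\Xi$, so the jumps of $g$ force $r'\le C_k/\Xi^2$. Equation (11) still holds, and all leaves have length bounded below. If $r'>h$, the argument of Step 4 gives $3\sqrt{r'}\le2\sqrt{r'}+C(t_0,k)\,r'$. This is false for large $\Xi$. ∎

## D Proof of Theorem 4.5

Define
$$T_n=\sum_{i\le n}\alpha_i\asymp n^{1-a},\qquad \Gamma_{i,n}=\prod_{l=i+1}^n(I-\alpha_lM),\qquad \bar\Gamma_n=\frac1n\sum_{i=1}^n\Gamma_{0,i}.$$
By Lemma 4.4, $0\preceq\Gamma_{i,n}\preceq e^{-(T_n-T_i)M}$. By (4),
$$e_n=-\Gamma_{0,n}F+\sum_{i\le n}\alpha_i\Gamma_{i,n}d_i,\qquad d_i=Me_{i-1}-U^*Z_i(\xi_i(e_{i-1})-\nu_i),$$
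and the $d_i$ are martingale differences.

**Variance.** Write $\Gamma=\Gamma_{i,n}$ and $T=T_n-T_i$. By (5),
$$\mathbb E\|\Gamma U^*\Pi_X\|_{\rm HS}^2\le\operatorname{tr}(\Gamma M\Gamma)\le\sum_j\min(\lambda_j,1/T)\le C(1+T)^{-1/3}.$$
The operator $\Gamma U^*\Pi_X$ has norm at most one. Therefore
$$\mathbb E\|\Gamma U^*\mathsf TX\|^4\le\mathbb E\big[\|X\|^4\|\Gamma U^*\Pi_X\|_{\rm HS}\big]\le C(1+T)^{-1/6}.$$
Conditioning on the past and using Cauchy–Schwarz, we get
$$\mathbb E\|\Gamma d_i\|^2\le C(1+T)^{-1/12}(\sigma^2+\mathbb E\|e_{i-1}\|^2).$$

We have $\alpha_i^2\le1/i$ and $T_n-T_i\ge\eta(n-i)n^{-a}$. Splitting the sum at $n/2$ gives
$$K_n:=\sum_{i\le n}\alpha_i^2(1+T_n-T_i)^{-1/12}\le Cn^{-(1-a)/12}\log(2n).$$
By orthogonality of martingale differences,
$$\mathbb E\|e_n-\mathbb Ee_n\|^2\le CK_n\Big(\sigma^2+\max_{i<n}\mathbb E\|e_i\|^2\Big).$$
Since $\|\mathbb Ee_n\|\le\|F\|$ and $K_n\to0$, induction gives $\sup_n\mathbb E\|e_n\|^2\le C(\|f^\circ\|^2+\sigma^2)$. Averaging and using convexity of the squared norm,
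$$0\le2\,\mathbb E\,\mathcal E(\hat f_n)-\|\bar\Gamma_nF\|^2\le Cn^{-c}(\|f^\circ\|^2+\sigma^2). \tag{18}$$

It remains to bound $\|\bar\Gamma_nF\|$. Let $P_\varepsilon$ be the orthogonal projection onto $(U^*V_\varepsilon)^\perp$, so that $\omega(\varepsilon)=\frac12\|P_\varepsilon F\|^2$.

**Lower bound.** Take $\varepsilon=(1-\theta)\varepsilon_n$, and let $E=\{\mathsf TX\notin V_\varepsilon\}$. For large $n$, Proposition 4.3(a) gives $\mathbb P(E)\le n^{-(1-a)(1+\theta/2)}$.

Let $\phi$ be a unit vector in the range of $P_\varepsilon$. Then $\langle U^*\mathsf TX,\phi\rangle=0$ outside $E$. By Hölder's inequality,
$$\langle\phi,M\phi\rangle\le\mathbb E\big[\|X\|\,|\xi(\phi)|\,1_E\big]\le C\,\mathbb P(E)^{1-\theta/8}\le CT_n^{-1-\theta/4}.$$
Since $(I-\bar\Gamma_n)^2\preceq I-\bar\Gamma_n\preceq T_nM$, it follows that $\|\phi-\bar\Gamma_n\phi\|\le Cn^{-c}$. Choosing $\phi$ in the direction of $P_\varepsilon F$ gives
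$$\|\bar\Gamma_nF\|\ge\langle F,\bar\Gamma_n\phi\rangle\ge\|P_\varepsilon F\|-Cn^{-c}\|f^\circ\|. \tag{19}$$

**Upper bound.** Take $\varepsilon=(1+\theta)\varepsilon_n$. Apply Proposition 4.3(b) with a small tolerance and with $h$ a small negative power of $n$. For some $c>0$, every $t\in[\varepsilon,1-\varepsilon]$ then has a knot within distance $h$ with probability at least $\pi_n=n^c/T_n$.

Fix a unit vector $\chi$, and put $\phi=\bar\Gamma_n\chi$, $v=U\phi$ and $V=Uv$. Then $\|\phi\|\le1$ and
$$\langle\phi,M\phi\rangle^{1/2}\le\frac1n\sum_{i\le n}\|M^{1/2}\Gamma_{0,i}\|\le\frac1n\sum_{i\le n}T_i^{-1/2}\le CT_n^{-1/2}.$$
At every knot $\tau$ of $\mathsf TX$, including $\tau=1$, we have $|V(\tau)|=|\langle\Pi_Xv,1_{[0,\tau]}\rangle|\le\|\Pi_Xv\|$. The function $V$ is $1$-Lipschitz. So (5) gives
$$|V(t)|\le h+C(\pi_nT_n)^{-1/2}\le Cn^{-c}\qquad\text{for }t\in[\varepsilon,1-\varepsilon]\cup\{1\}.$$
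Also $|v(t)-v(t')|\le\sqrt{|t-t'|}$. Averaging $v=V'$ over an interval of length $l$ gives $|v|\le Cn^{-c}/l+\sqrt l$ on $[\varepsilon,1-\varepsilon]$. With $l=n^{-2c/3}$, we get $|v|\le Cn^{-c/3}$ there.

Let $F^*=F-P_\varepsilon F$. It equals $F$ on $[\varepsilon,1-\varepsilon]$, and it equals the affine fits from (1) on the two end intervals. Since $|F|\le\|f^\circ\|$, these fits have values at most $C\|f^\circ\|$ and slopes at most $C\|f^\circ\|/\varepsilon$.

Integrate $\langle F^*,\phi\rangle=\int F^*v'$ by parts on the three intervals. Using $v(0)=F^*(1)=0$, we find
$$|\langle F^*,\phi\rangle|\le C\|f^\circ\|\Big(\sup_{[\varepsilon,1-\varepsilon]}|v|+\frac{|V(\varepsilon)|+|V(1-\varepsilon)|+|V(1)|}\varepsilon\Big)\le Cn^{-c'}\|f^\circ\|$$
for some $c'>0$. Taking the supremum over $\chi$ bounds $\|\bar\Gamma_nF^*\|$. Hence
$$\|\bar\Gamma_nF\|\le\|P_\varepsilon F\|+Cn^{-c'}\|f^\circ\|. \tag{20}$$
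Equations (18)–(20) prove the theorem. ∎

## E Proof of Theorem 4.7

**Part (a).** Let $\varepsilon=(1-\theta)c_*^2/\log^2n$. By Proposition 4.3(a), $\mathbb P(\mathsf TX\notin V_\varepsilon)\le n^{-1-\theta/2}$ for large $n$. A union bound places all $n$ trees, and hence their span, in $V_\varepsilon$.

**Part (b).** Fix $b$ of the curves, and let $x=\sum_ja_jX_j$ with $\sum_j a_j^2=1$. Suppose the tree for $x$ has first knot $\tau\le\varepsilon$.

For both kinds of tree, $\tau$ is the best split of some interval $[0,\Lambda]$. Call its gain $\delta^2$. In addition, $|B_I|\le\delta w_I\le\delta/2$ on some interval $I$ of length at least $1/k$. For exact trees this is Lemma 4.2. For greedy trees, take the longest leaf at the time $\tau$ was inserted. Identity (8) uses only that $\tau$ is a best split, and it gives
$$\delta\le2\sqrt\varepsilon\,\operatorname{osc}_{[0,\varepsilon]}x. \tag{21}$$

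The interval $I$ contains one of the $2k$ intervals $[(l-1)/(2k),\,l/(2k)]$. Cut that interval into $m\ge4b$ equal cells. Let $\chi_i$ be $1$ on the left half of cell $i$, $-1$ on its right half, and zero elsewhere. Then $\langle x,\chi_i\rangle$ is a second difference of $B_I$, so $|\langle x,\chi_i\rangle|\le2\delta$.

Apply (7) to $f=\sum_i z_i\chi_i$ and $\phi=\sum_i z_i\phi_i$, where $\phi_i$ is a fixed nonnegative bump rescaled to the left half of cell $i$. This shows that the vector $(\langle X,\chi_i\rangle)_{i\le m}$ has covariance at least $cm^{-2p-1}$ times the identity.

The least singular value of a standard Gaussian $m\times b$ matrix is below $\sqrt m-\sqrt b-y$ with probability at most $e^{-y^2/2}$ (Davidson and Szarek, 2001). Take $y=\sqrt m/4$. Outside an event of probability $2ke^{-m/32}$, we get
$$\delta\ge cm^{-p-1/2}$$
simultaneously for all coefficients $(a_j)$.

The first condition in (7), with Dudley's bound and Gaussian concentration, gives
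$$\mathbb E\exp\big((\operatorname{osc}_{[0,\varepsilon]}X)^2/(C\varepsilon^{2H})\big)\le2 .$$
By Markov's inequality, $\sum_j(\operatorname{osc}_{[0,\varepsilon]}X_j)^2\le2Cm\varepsilon^{2H}$ outside an event of probability $2^be^{-2m}\le e^{-m}$. Then (21) and Cauchy–Schwarz give $\delta\le C\varepsilon^{H+1/2}\sqrt m$.

The two bounds on $\delta$ are incompatible when $\varepsilon=c'm^{-(2p+2)/(2H+1)}$ with $c'$ small. The right endpoint is treated in the same way. Take $m=\lceil Cb\log n\rceil$ and a union bound over at most $n^b$ sets of curves. With probability at least $1-1/n$, all the trees lie in $V_\varepsilon$.

Finally, suppose for instance that $(f^\circ)'(0)\ne0$. Choose $\phi_0\in C_c^\infty(0,1)$ with $\int\phi_0=0$ and $\int u\,\phi_0(u)\,du\ne0$, and put $\phi=\phi_0(\cdot/\varepsilon)$. For small $\varepsilon$ and every $g\in V_\varepsilon$,
$$|\langle\phi,g-f^\circ\rangle|\ge c\varepsilon^2,\qquad \|\phi^{(p)}\|^2=C\varepsilon^{1-2p}.$$
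By (7), $\mathcal E(g)\ge c\varepsilon^{2p+3}$. ∎

## F Proof of Theorem 4.8

Write $|f|_A=\|U^*f\|\le\|f\|$. An exact or greedy tree is an orthogonal projection that fits at least as well as every stump. Hence $|\int_t^1v_i|\le\|h_i\|$ for all $t$, and
$$|r_i|_A\le|v_i|_A+|h_i|_A\le2\|h_i\|. \tag{22}$$
This inequality replaces the edge condition: the tree controls the residual in the weaker norm induced by $A$.

Let $s_i$ be the iterates of SGD-SIP, and let $\Delta_i=\hat g_i-s_i$. With sums over $0\le i\le n$, put
$$\mathsf R=\sum\mathbb E|r_i|_A^2,\quad \mathsf D=\sum\mathbb E|\Delta_i|_A^2,\quad \mathsf S=\sum\mathbb E|s_i-f^\circ|_A^2,\quad \mathsf G=\sum\mathbb E|\hat g_i-f^\circ|_A^2 .$$
Gaussian moments give $\mathbb E[\|X\|^2\langle X,f\rangle^2]\le\frac32|f|_A^2$. Assume $\alpha\le1/3$. To telescope, we run both recursions for one extra step.

For SGD-SIP, expanding the square gives
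$$\mathbb E\|s_i-f^\circ\|^2\le\mathbb E\|s_{i-1}-f^\circ\|^2-\alpha\,\mathbb E|s_{i-1}-f^\circ|_A^2+\alpha^2\sigma^2/2 .$$
Thus $\mathsf S\le\|f^\circ\|^2/\alpha+n\alpha\sigma^2$.

Next we use the virtual iterate from the error feedback literature. The difference $d_i=\Delta_i-r_i$ satisfies $d_0=0$ and $d_i=d_{i-1}-\alpha X_i\langle X_i,\Delta_{i-1}\rangle$. Therefore
$$\mathbb E\|d_i\|^2\le\mathbb E\|d_{i-1}\|^2-\tfrac\alpha2\,\mathbb E|\Delta_{i-1}|_A^2+\alpha\,\mathbb E|r_{i-1}|_A^2 .$$
Summing gives $\mathsf D\le2\mathsf R$, and so $\mathsf G\le4\mathsf R+2\mathsf S$.

By orthogonality, $\|h_i\|^2+\|r_i\|^2=\|r_{i-1}+\alpha u_i\|^2$, where $u_i$ is the stochastic gradient at $\hat g_{i-1}$. Sum over $i\le n$, take expectations and use (22):
$$\tfrac14\mathsf R\le\sum_{i\le n}\mathbb E\|h_i\|^2\le2\alpha\sqrt{\mathsf R\mathsf G}+\alpha^2\big(\tfrac32\mathsf G+\tfrac12n\sigma^2\big).$$
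It follows that $\mathsf R\le C\alpha^2(\mathsf G+n\sigma^2)$. For $\alpha_0$ small, we substitute $\mathsf G\le4\mathsf R+2\mathsf S$ and absorb $\mathsf R$, obtaining
$$\mathsf D\le2\mathsf R\le C\alpha^2\big(\|f^\circ\|^2/\alpha+n\sigma^2\big).$$
By convexity, the two quantities in the theorem are at most $(\mathsf D+\mathsf S)/n$ and $\mathsf D/n$, respectively. This proves both bounds. ∎
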